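\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A short proof of Kounchev's theorem on infinite-dimensional Kolmogorov widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev extended Kolmogorov's theorem on the widths of an ellipsoid to
several variables by admitting solution spaces of elliptic equations as
approximating spaces. We give a short proof of his theorem, for all orders and
all dimensions $n\geq2$. Both parts of the theorem follow from one observation
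of linear algebra: if a space of polynomials is stable under multiplication by
a non-constant polynomial, then a differential operator of finite rank on this
space vanishes on it.
\end{abstract}

\section{Introduction}

The theory of widths began with Kolmogorov's study \cite{kolmogorov} of the set
\[
K_{p}:=\{f\in H^{p}(0,1):\|f^{(p)}\|_{L_{2}}\leq1\}.
\]
Its counterpart in the unit ball $B\subset\mathbb{R}^{n}$, $n\geq2$, is
\[
K_{p}^{\ast}:=\{u\in H^{2p}(B):\|\Delta^{p}u\|_{L_{2}}\leq1\}.
\]
Kounchev \cite{kounchev} approximates $K_{p}^{\ast}$ by spaces $S_{M}+F_{N}$,
where $S_{M}$ consists of the solutions of an elliptic equation $Q_{2M}u=0$ of
order $2M$, and $\dim F_{N}=N$. His main result (Theorem 8 there, Theorem
\ref{Tmain} below) says that the error is infinite for $M<p$, while for $M=p$
it is minimized by the polyharmonic functions together with $N$ eigenfunctions
of a boundary value problem (BVP). The sequels \cite{kounchev2},
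\cite{kounchev3} consider more general ellipsoids and piecewise solution
spaces, again within the theory of regular elliptic BVP. Those extensions are
not treated here.

The difficulty is to control an arbitrary operator $Q_{2M}$ in the presence of
an arbitrary space $F_{N}$. In \cite{kounchev} this takes two separate
arguments. For $M<p$, Lemma 9 there uses adjoint systems of boundary operators
and the Fredholm theory of a BVP of order $2p+2M$. For $M=p$, Lemma 11 there
identifies the operator as $c(x)\Delta^{p}$. Its proof is written only for
$p=1$, $n=2$, and refers to approximation by harmonic functions in order to
dispose of $F_{N}$.

We replace both arguments by a commutator (Lemma \ref{Lrank}) and the binomial
formula (Lemma \ref{Lrigid}). No boundary problem, existence theorem or
estimate for $Q_{2M}$ is needed. What remains concerns the Laplacian alone. It
is proved in full from standard facts on Hilbert and Sobolev spaces and the
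classical regularity of the Dirichlet problem for $\Delta^{2p}$.

\section{The one-dimensional result - a reminder}

For a linear subspace $X$ and a subset $K$ of $L_{2}$ we write
\[
\dist(X,u):=\inf_{v\in X}\|u-v\|,\qquad\dist(X,K):=\sup_{u\in K}\dist(X,u).
\]
The \textbf{Kolmogorov width} $d_{N}(K)$ is the infimum of $\dist(X,K)$ over
all $X$ of dimension $N$. Kolmogorov showed that $d_{N}(K_{p})=\infty$ for
$N<p$, and that $d_{N}(K_{p})=\mu_{N+1}^{-1/2}$ for $N\geq p$. Here
$\mu_{1}\leq\mu_{2}\leq\dots$ are the eigenvalues of
\[
(-1)^{p}u^{(2p)}=\mu u,\qquad u^{(p+j)}(0)=u^{(p+j)}(1)=0\quad(0\leq j<p),
\]
and the first $N$ eigenfunctions span an extremal space, cf. \cite{pinkus}. We
do not use this result, but the proofs of Theorem \ref{Tjackson} and of the
lower bound in Theorem \ref{Tmain} follow his argument.

For $n\geq2$ every width $d_{N}(K_{p}^{\ast})$ is infinite, because
$K_{p}^{\ast}$ contains the infinite-dimensional space
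\[
\widetilde{S}_{p}:=\{u\in H^{2p}(B):\Delta^{p}u=0\}.
\]
This is the reason for admitting larger approximating spaces.

From now on $n\geq2$ and $p\geq1$. The symbols $(\cdot,\cdot)$, $\|\cdot\|$ and
$\cl$ denote the inner product, norm and closure in $L_{2}(B)$. Functions are
complex-valued; for the real case see Remark \ref{Rscope}.

\section{Elliptic operators and the eigenvalue problem}

By an \emph{elliptic operator of order} $2M$ we mean
\[
Q_{2M}=\sum_{|\alpha|\leq2M}a_{\alpha}(x)\partial^{\alpha},\qquad
a_{\alpha}\in C^{\infty}(B),
\]
with $\sum_{|\alpha|=2M}a_{\alpha}(x)\xi^{\alpha}\neq0$ for $x\in B$ and
$\xi\in\mathbb{R}^{n}\setminus\{0\}$. This includes the uniformly strongly
elliptic operators of \cite{kounchev}, cf. \cite{kounchev2}, Definition 8.

As usual, $H_{0}^{2p}(B)$ is the closure of $C_{0}^{\infty}(B)$ in $H^{2p}(B)$.
By this definition,
\begin{equation}
(\Delta^{p}u,v)=(u,\Delta^{p}v)\qquad\text{for }u\in H^{2p}(B),\ v\in
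H_{0}^{2p}(B).\label{green}
\end{equation}
We quote one fact from elliptic theory, cf. \cite{agmon}, section 9, or
\cite{ggs}, chapter 2.

\begin{proposition}
\label{Preg}If $\phi\in H_{0}^{2p}(B)$ and the distribution $\Delta^{2p}\phi$
belongs to $L_{2}(B)$, then $\phi\in H^{4p}(B)$.
\end{proposition}

The eigenvalue problem of \cite{kounchev} is $\Delta^{2p}U=\lambda U$ for
$U\in H^{2p}(B)$, with $\Delta^{p+j}U=\partial_{\nu}\Delta^{p+j}U=0$ on
$\partial B$ for $0\leq j<p$, where $\partial_{\nu}$ is the normal derivative.
Since $\Delta^{j}$ equals $\partial_{\nu}^{2j}$ plus terms with fewer normal
derivatives, these conditions express that $\partial_{\nu}^{k}\Delta^{p}U=0$ on
$\partial B$ for $0\leq k<2p$. So the problem reads
\begin{equation}
\Delta^{2p}U=\lambda U,\qquad U\in H^{2p}(B),\quad\Delta^{p}U\in
H_{0}^{2p}(B).\label{eigen}
\end{equation}

\begin{theorem}
\label{Texp}The eigenspace of problem (\ref{eigen}) for $\lambda=0$ is
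$\widetilde{S}_{p}$. The other eigenvalues, counted with multiplicity, form a
sequence $0<\lambda_{1}\leq\lambda_{2}\leq\dots\rightarrow\infty$. Let
$\psi_{j}$ be corresponding orthonormal eigenfunctions.

1. The $\psi_{j}$ form an orthonormal basis of the orthogonal complement of
$\widetilde{S}_{p}$ in $L_{2}(B)$.

2. The functions $\phi_{j}=\lambda_{j}^{-1/2}\Delta^{p}\psi_{j}$ form an
orthonormal basis of $L_{2}(B)$.
\end{theorem}

This corresponds to Theorem 4 of \cite{kounchev}. We prove it in section
\ref{Sapp}.

\section{The principal axes of $K_{p}^{\ast}$, the Jackson estimate and the widths}

The $\psi_{j}$ are the principal axes of $K_{p}^{\ast}$, and truncating the
expansion gives an estimate of \textbf{Jackson type}. Put
$\widetilde{F}_{N}:=\lin\{\psi_{1},\dots,\psi_{N}\}$.

\begin{theorem}
\label{Tjackson}Every $u\in H^{2p}(B)$ satisfies
\begin{equation}
\|\Delta^{p}u\|^{2}=\sum_{j=1}^{\infty}\lambda_{j}|(u,\psi_{j})|^{2}.
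\label{axes}
\end{equation}
Consequently, $\dist(\widetilde{S}_{p}+\widetilde{F}_{N},K_{p}^{\ast})\leq
\lambda_{N+1}^{-1/2}$ for all $N\geq0$.
\end{theorem}

\begin{proof}
By (\ref{green}) and (\ref{eigen}) we have $(\Delta^{p}u,\phi_{j})=(u,\Delta
^{p}\phi_{j})=\lambda_{j}^{1/2}(u,\psi_{j})$, so (\ref{axes}) is Parseval's
identity for the basis $\{\phi_{j}\}$. For $u\in K_{p}^{\ast}$, item 1 of
Theorem \ref{Texp} and (\ref{axes}) give
\[
\dist(\widetilde{S}_{p}+\widetilde{F}_{N},u)^{2}=\sum_{j>N}|(u,\psi_{j})|^{2}
\leq\frac{1}{\lambda_{N+1}},
\]
as claimed.
\end{proof}

We turn to the main theorem. For an elliptic operator $Q_{2M}$ let
\[
S_{M}:=\{u\in H^{2M}(B):Q_{2M}u=0\text{ in }B\},
\]
and let $F_{N}$ stand for any $N$-dimensional subspace of $L_{2}(B)$. The sum
$S_{M}+F_{N}$ may or may not be direct.

\begin{theorem}
[Kounchev]\label{Tmain}Let $N\geq0$.

1. If $M<p$, then $\dist(S_{M}+F_{N},K_{p}^{\ast})=\infty$ for every elliptic
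operator $Q_{2M}$ and every $F_{N}$.

2. If $M=p$, then, with the infimum taken over all elliptic operators $Q_{2p}$
and all $F_{N}$,
\[
\inf_{S_{p},F_{N}}\dist(S_{p}+F_{N},K_{p}^{\ast})=\dist(\widetilde{S}_{p}
\oplus\widetilde{F}_{N},K_{p}^{\ast})=\frac{1}{\sqrt{\lambda_{N+1}}}.
\]
Moreover, the distance is infinite unless $S_{p}=\widetilde{S}_{p}$.
\end{theorem}

\begin{proof}
Let $M\leq p$, write $Q=Q_{2M}$, and suppose that $\dist(S_{M}+F_{N}
,K_{p}^{\ast})$ is finite. All multiples of a function $u\in\widetilde{S}_{p}$
lie in $K_{p}^{\ast}$, which forces $\dist(S_{M}+F_{N},u)=0$. The sum of a
closed subspace and a finite-dimensional one is closed, hence
\[
\widetilde{S}_{p}\subset\cl(S_{M})+F_{N}.
\]
The operator $Q$ maps $L_{2}(B)$ continuously into the distributions on $B$, so
it vanishes on $\cl(S_{M})$. Thus $Q\widetilde{S}_{p}\subset QF_{N}$, and
\begin{equation}
\dim Q\widetilde{S}_{p}\leq N.\label{rank}
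\end{equation}
By Lemma \ref{Lrigid} below, $Q=c(x)\Delta^{p}$. Since $Q$ is elliptic, $c$ has
no zeros. Therefore $M=p$ and $S_{M}=\widetilde{S}_{p}$. This proves item 1 and
the last assertion of item 2.

Now let $F_{N}$ be arbitrary. As $\dim\widetilde{F}_{N+1}>N$, there is
$u\in\widetilde{F}_{N+1}$ with $u\perp F_{N}$ and $\|u\|=\lambda_{N+1}^{-1/2}$.
It lies in $K_{p}^{\ast}$ by (\ref{axes}), and it is orthogonal to
$\widetilde{S}_{p}$ by Theorem \ref{Texp}. Hence
\[
\dist(\widetilde{S}_{p}+F_{N},K_{p}^{\ast})\geq\|u\|=\lambda_{N+1}^{-1/2}.
\]
By Theorem \ref{Tjackson}, equality holds for $F_{N}=\widetilde{F}_{N}$.
\end{proof}

It remains to see why (\ref{rank}) determines the operator. In the next two
lemmas $Q=\sum a_{\alpha}(x)\partial^{\alpha}$ is any linear differential
operator with continuous coefficients in $B$, elliptic or not.

\begin{lemma}
\label{Lrank}Let $z$ be a non-constant polynomial on $\mathbb{R}^{n}$, and let
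$V$ be a complex linear space of polynomials with $zV\subset V$. If
$\dim QV<\infty$, then $QV=\{0\}$.
\end{lemma}

\begin{proof}
We use induction on the order of $Q$, starting from the zero operator, to which
we assign order $-1$. By the Leibniz rule the commutator
\[
Q^{\prime}v:=Q(zv)-z\,Qv
\]
has lower order than $Q$. It maps $V$ into the finite-dimensional space
$QV+z\,QV$, so $Q^{\prime}V=\{0\}$ by induction. Thus $z\,Qv=Q(zv)$ for
$v\in V$, and multiplication by $z$ maps $QV$ into itself. If $QV\neq\{0\}$,
this map has an eigenvector, that is, a continuous function $g\not\equiv0$
with $(z-\mu)g=0$ for some $\mu\in\mathbb{C}$. This is impossible, since
$z\neq\mu$ on a dense subset of $B$.
\end{proof}

\begin{lemma}
\label{Lrigid}If $Q$ has order at most $2p$ and $\dim Q\widetilde{S}_{p}
<\infty$, then $Q=c(x)\Delta^{p}$ for some function $c$.
\end{lemma}

\begin{proof}
Fix $y\in B$ and a unit vector $e\in\mathbb{R}^{n}$. For a unit vector
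$b\perp e$ put $z(x):=(e+ib)\cdot(x-y)$. Then
\[
\Delta(z^{j}\bar{z}^{k})=4jk\,z^{j-1}\bar{z}^{k-1},
\]
so $V:=\lin\{z^{j}\bar{z}^{k}:j\geq0,\ 0\leq k<p\}$ is contained in
$\widetilde{S}_{p}$. Clearly $zV\subset V$, and Lemma \ref{Lrank} gives
$QV=\{0\}$. The same holds with $z$ and $\bar{z}$ interchanged. Hence
\emph{$Q$ annihilates all monomials $z^{j}\bar{z}^{k}$ with $j+k\leq2p$, except
possibly $z^{p}\bar{z}^{p}$.}

Let $\xi=se+tb$ with $s,t\in\mathbb{R}$, and put $w=s+it$. Then $|w|=|\xi|$ and
\[
\ell(x):=\xi\cdot(x-y)=\tfrac{1}{2}(\bar{w}z+w\bar{z}).
\]
The derivative $\partial^{\alpha}(\ell^{m})(y)$ equals $m!\,\xi^{\alpha}$ if
$|\alpha|=m$, and is zero otherwise. This gives the first equality below, and
the binomial expansion of $\ell^{m}$ gives the second:
\[
\sum_{|\alpha|\leq2p}a_{\alpha}(y)\xi^{\alpha}=\sum_{m=0}^{2p}\frac{Q(\ell
^{m})(y)}{m!}=\frac{Q(z^{p}\bar{z}^{p})(y)}{4^{p}(p!)^{2}}\,|\xi|^{2p}.
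\]
Taking $\xi=e$ shows that the factor in front of $|\xi|^{2p}$ does not depend
on $b$; call it $c(y)$. Every $\xi\in\mathbb{R}^{n}$ has the form $se+tb$ for
some $b$. So the full symbol of $Q$ at $y$ is $c(y)|\xi|^{2p}$, which is the
assertion.
\end{proof}

\begin{remark}
The tools in these lemmas are classical. Lowering the order by a commutator
underlies Grothendieck's definition of differential operators, \cite{ega},
section 16.8. Functions of a complex linear form such as $z$ are a traditional
source of harmonic functions, cf. Whittaker \cite{whittaker}. The plan of
reading off $Q=c(x)\Delta^{p}$ from polynomial solutions is Kounchev's. In a
related direction, Nicolaescu \cite{nicolaescu} showed that a generalized
Laplacian is determined up to a factor by its sheaf of local solutions.
\end{remark}

\begin{remark}
\label{Rscope}We add four comments on the hypotheses.

1. The proof applies without change to any bounded domain with $C^{\infty}$
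boundary.

2. For real spaces and operators, (\ref{rank}) passes to the complexification
of $\widetilde{S}_{p}$, so Lemma \ref{Lrigid} still applies. The other steps
are the same over both fields.

3. The coefficients of the elliptic operator $Q=Q_{2M}$ may be merely
continuous, if one also quotes the interior estimate
$\|u\|_{H^{2M}(B^{\prime})}\leq C(\|Qu\|+\|u\|)$ for $B^{\prime}\Subset B$, cf.
\cite{adn}. It shows that the elements of $\cl(S_{M})$ lie in
$H_{loc}^{2M}(B)$ and solve $Qu=0$. Then $Q\widetilde{S}_{p}\subset
Q(F_{N}\cap H_{loc}^{2M}(B))$, which gives (\ref{rank}).

4. The assumption $n\geq2$, implicit in \cite{kounchev}, is necessary. For
$n=1$ the space $F_{N}$ can contain all of $\widetilde{S}_{p}$, and item 1 of
Theorem \ref{Tmain} fails.
\end{remark}

\section{Appendix on the eigenvalue problem\label{Sapp}}

\subsection{Proof of Theorem \ref{Texp}}

As in \cite{kounchev}, we start from the Dirichlet eigenfunctions $\phi_{j}$ of
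$\Delta^{2p}$. We obtain $\psi_{j}$ from $\phi_{j}$ by differentiation, which
is the usual pairing of singular vectors. A similar pairing links the buckling
problem with the Krein--von Neumann extension, cf. \cite{agmst}.

\medskip

\begin{proof}
\textbf{(1)} By the Plancherel theorem and the Poincar\'{e} inequality,
$\|\Delta^{p}v\|$ is an equivalent Hilbert norm on $W:=H_{0}^{2p}(B)$. The
embedding $W\subset L_{2}(B)$ is compact and has dense range. The spectral
theorem for compact operators therefore gives numbers $0<\lambda_{1}\leq
\lambda_{2}\leq\dots\rightarrow\infty$ and an orthonormal basis $\{\phi_{j}\}$
of $L_{2}(B)$, which is also an orthogonal basis of $W$, such that
\[
(\Delta^{p}\phi_{j},\Delta^{p}v)=\lambda_{j}(\phi_{j},v)\qquad\text{for }v\in W.
\]
Hence the functions $\psi_{j}:=\lambda_{j}^{-1/2}\Delta^{p}\phi_{j}$ form an
orthonormal basis of the closed subspace $\Delta^{p}W\subset L_{2}(B)$. Since
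$\Delta^{2p}\phi_{j}=\lambda_{j}\phi_{j}$, we have $\psi_{j}\in H^{2p}(B)$ by
Proposition \ref{Preg}, and $\Delta^{p}\psi_{j}=\lambda_{j}^{1/2}\phi_{j}\in
W$. So $\psi_{j}$ solves (\ref{eigen}) with $\lambda=\lambda_{j}$, and item 2
holds.

\textbf{(2)} By (\ref{green}), $\widetilde{S}_{p}\perp\Delta^{p}W$. Decompose
$f\in C_{0}^{\infty}(B)$ as $f=h+\Delta^{p}\phi$ with $\phi\in W$ and
$h\perp\Delta^{p}W$. Then $\Delta^{p}h=0$ as a distribution, so $\Delta
^{2p}\phi=\Delta^{p}f\in L_{2}(B)$. Proposition \ref{Preg} gives $h\in
H^{2p}(B)$, that is, $h\in\widetilde{S}_{p}$. Thus $\widetilde{S}_{p}
+\Delta^{p}W$ is dense in $L_{2}(B)$, which proves item 1.

\textbf{(3)} By (\ref{green}), a solution $U$ of (\ref{eigen}) satisfies
$(\Delta^{p}U,\Delta^{p}u)=\lambda(U,u)$ for all $u\in H^{2p}(B)$. So the
eigenvalues are non-negative, the eigenspace for $\lambda=0$ is
$\widetilde{S}_{p}$, and different eigenspaces are orthogonal. By item 1, the
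eigenspace for $\lambda>0$ is spanned by those $\psi_{j}$ for which
$\lambda_{j}=\lambda$. Any other choice of orthonormal eigenfunctions
transforms these $\psi_{j}$ and the corresponding $\phi_{j}$ by the same
unitary matrix, and so preserves items 1 and 2.
\end{proof}

\end{document}
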